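# Exponentiation Lower Bounds for Population-Independent Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The first-order variable elimination of de Salvo Braz, Roth and Amir replaces a product over a population by a power. When it applies, its number of operations does not depend on the population size. We prove unconditional lower bounds for exact algorithms with this property that use real arithmetic, comparisons, roots, logarithms and exponentials.

For connected Boolean structures with a valid elimination ordering, an argument-free query, one atom per predicate, and no constants or constraints, we determine the least number of exponentiations exactly. The bound survives arbitrary separate preprocessing of the potentials and of the population size. It is $2^m-1$ for a star with $m$ leaves and one logical variable. When groups of atoms are eliminated, the cost can be doubly exponential: an explicit model with five predicates, three parfactors and $k+1$ logical variables needs $2^{\Theta(k!)}$ operations.

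## 1 Introduction

Probabilistic models of epidemics, citations or social networks describe many individuals with a few first-order assertions. Lifted inference, proposed by Poole [Poo03], answers queries about such models without treating the individuals one at a time.

De Salvo Braz, Roth and Amir [BRA] identified the condition under which a parameterized variable, or a group of them, can be summed out once for a whole population. The operation was later named *inversion*. It does not apply to all models [BAR05], and its form for groups was worked out in [TFV+13]. Where it applies, the population size enters only through an exponent, so a million individuals take as many operations as ten.

The conclusion of [BRA] asks which measures of a model govern the cost of inference, and how treewidth analysis carries over. Inversion can build exponentially large tables even when the graph of atoms is a tree. Since those tables are determined by few parameters, one might hope that a better method would avoid them while remaining independent of the population size.

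This paper rules that out for exact algorithms over the reals that use arithmetic, comparisons, roots, $\log$ and $\exp$. A power $x^y$ counts as one exponentiation.

* For the *plain* structures of Definition 3.1 that have a valid ordering, the least number of exponentiations is the number of nonempty sets of atoms contained in the scope of a table that inversion raises to a power (Theorem 3.1).
* If the graph of atoms also has bounded treewidth, this number determines the optimal *total* number of operations up to a polynomial (Corollary 3.2).
* Group inversion solves an explicit model with $k+1$ logical variables in $2^{O(k!)}$ operations, while every algorithm of the above kind needs more than $2^{k!}/k!$ exponentiations. With six logical variables this exceeds $10^{34}$ (Theorem 3.2).

Earlier lower bounds for lifted inference rest on complexity assumptions [Jae15, BVGS15]. So does the closest structural result, by Obermeyer et al. [OBJ+19], which characterizes the plated factor graphs solvable in time polynomial in the plate sizes. The unconditional bounds of [BLRS14] concern compilation of the ground model. The width measures of [TDB13, ZWWK26] give upper bounds for particular methods. We know of no earlier unconditional bound for all algorithms in the class considered here.

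Our tools come from the theory of elementary functions [Ax71, Ros76, Ris79]. The closest use of that theory is by Grigoriev, Singer and Yao [GSY95], who determine exactly how many roots and exponentiations are needed to compute radical expressions. We also use the fact that marginals are derivatives of a partition function [Dar03].

## 2 Examples and motivation

### 2.1 Saving exponentiations

Consider a variant of the epidemic model of [BRA], with $n$ diseases, $n$ people, a query atom $q$, and parfactors
$$\phi_1(epidemic(D),sick(D,X)),\quad \phi_2(sick(D,X),deathBy(D)),\quad \phi_3(deathBy(D),q).$$
Inversion sums out $sick$ and raises the four entries of the resulting table $\lambda(e,d)$ to the $n$th power. It then sums out $epidemic$ and $deathBy$ and takes two more powers.

Two of these six powers can be saved. With $r_{ed}=\lambda(e,d)/\lambda(0,0)$, the odds of $q$ are
$$\left(\frac{\sum_{e,d}\phi_3(d,1)\,r_{ed}^{\,n}}{\sum_{e,d}\phi_3(d,0)\,r_{ed}^{\,n}}\right)^{n}.$$
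Theorem 3.1 shows that four is optimal.

### 2.2 An expensive tree

Take atoms $q=c_1,c_2,\dots,c_m$ without arguments, and parfactors $\phi_i(c_i,fever(X))$. The graph of atoms is a star. A valid ordering must eliminate its center first, which creates a table with $2^m$ entries.

Alternatively, we can condition on the number $j$ of people with fever. The partition function is
$$\sum_{j=0}^n\binom nj\prod_{i=1}^m\ \sum_{c\in\{0,1\}}\phi_i(c,1)^j\phi_i(c,0)^{n-j},$$
which takes $O(mn)$ operations. So the cost can be made independent of $n$, or polynomial in $m$. Theorem 3.1 shows that our algorithms cannot do both: independence of $n$ costs $2^m-1$ exponentiations.

### 2.3 Why further savings fail

An algorithm that is correct for infinitely many integers $n$ must be correct on a real interval, so we can differentiate with respect to $n$. We then compare it with a reference program, in which we perturb one exponential at a time. The effects on the answer are differences of conditional marginals, and these are linearly independent. This forces every exponential of the reference program to be algebraic over the values computed by its competitor. An exchange argument then charges each one to a different exponentiation of the competitor.

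## 3 Formalization

### 3.1 Basic Definitions

#### 3.1.1 Structures

**Definition 3.1.** A *plain structure* $M$ consists of a finite set $V$ of Boolean atoms, a finite list of parfactors with nonempty scopes in $V$, and a query atom $q\in V$. We require the following.

* Distinct atoms have distinct predicates. The arguments of an atom $v$ are logical variables, forming the set $LVar(v)$, and $LVar(q)=\emptyset$.
* Each logical variable ranges over $n$ individuals, without constraints. A parfactor is grounded once for each assignment to the logical variables of its atoms.
* The *lifted graph*, which joins two atoms when they share a parfactor, is connected.

The vector $\theta$ lists the entries of all the potential tables, which are positive reals. The joint distribution is proportional to the product of the ground factors. We write $P_\theta(n)$ for the probability that $q=1$, and $O_\theta=P_\theta/(1-P_\theta)$ for the odds.

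**Definition 3.2.** Eliminating an atom deletes it from the lifted graph and makes its neighbors pairwise adjacent. An ordering of $V$ ending in $q$ is *valid* if, whenever an atom $v$ is eliminated, each of its current neighbors $w$ has $LVar(w)\subseteq LVar(v)$.

This is Condition 2.1 of [BRA] for plain structures.

**Definition 3.3.** A *region for* a logical variable $X$ is a connected component of the subgraph induced by the atoms containing $X$. The *boundary* $\partial A$ of a region $A$ is the set of atoms outside $A$ with a neighbor in $A$. A *face* is a nonempty subset of the boundary of some region. We write $\kappa(M)$ for the number of faces and $b(M)$ for the largest size of a boundary.

In Section 2.1 the boundaries are $\{epidemic(D),deathBy(D)\}$ and $\{q\}$, so $\kappa=4$. For the star, $\kappa=2^m-1$. From now on we assume that there is at least one region, since otherwise the model is propositional.

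#### 3.1.2 Algorithms

**Definition 3.4.** A *program* is a finite sequence of instructions. Each reads a real input, introduces a real constant, or applies one of $+,-,\times,/,\sqrt[j]{\ },\log,\exp$ to earlier values. Roots have fixed integer orders. Roots and logarithms require positive arguments, and divisors must be nonzero. An *exponentiation* is an $\exp$ instruction.

**Definition 3.5.** A *population-independent algorithm* for $M$ is a finite set of programs together with arbitrary maps $\theta\mapsto\alpha(\theta)\in\mathbb R^s$ and $n\mapsto\beta(n)\in\mathbb R^s$, for some $s$. It is *correct* at $(\theta,n)$ if at least one of its programs outputs $P_\theta(n)$ on input $(\alpha(\theta),\beta(n))$.

This covers procedures with comparisons and loops whose number of steps is bounded in terms of $M$: take one program for each execution path. The map $\alpha$ allows unlimited compilation of the potentials. The map $\beta$ supplies factorials, or any other functions of $n$, for free.

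### 3.2 The optimal number of exponentiations

**Theorem 3.1.** *Let $M$ be a plain structure with a valid ordering.*

1. *One program with $\kappa(M)$ exponentiations computes $P_\theta(n)$ from $(\theta,n)$ for all $\theta$ and $n$.*
2. *Let $\Theta$ be a set of potential vectors that is not Lebesgue-null, and let $\mathcal N$ be an infinite set of population sizes. Every population-independent algorithm that is correct on $\Theta\times\mathcal N$ contains a program with at least $\kappa(M)$ exponentiations.*

We prove this from four lemmas, whose proofs are in the appendices.

#### 3.2.1 The reference program

**Lemma 3.1.** *If $M$ has a valid ordering, any two regions are either nested, or disjoint and nonadjacent. The regions and $V$ are therefore the nodes of a tree under inclusion, with root $V$. Put $\partial V=\emptyset$, and let $own(A)$ consist of the atoms of a node $A$ that lie in no child of $A$. Then:*

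1. *The boundary of each child of $A$ meets $own(A)$ and is contained in $own(A)\cup\partial A$.*
2. *Let $\Delta_A$ consist of the sets that meet $own(A)$ and lie in the boundary of a child of $A$. The families $\Delta_A$ partition the faces.*
3. *Each parfactor has a smallest node $A$ meeting its scope. The scope meets $own(A)$, lies in $own(A)\cup\partial A$, and has the same logical variables as each atom of $own(A)$.*

Assign each parfactor to the node given by item 3. Let $w_A(x,u)$ be the product of the tables assigned to $A$, where $x$ is an assignment to $own(A)$ and $u$ is an assignment to $\partial A$. For a region $A$, let $d(A)\ge1$ count the logical variables for which it is a region.

A ground copy of $A$ contains $n^{d(A')}$ copies of each child $A'$, and these are independent given $(x,u)$. The total weight of one copy of $A$, given $u$, is therefore
$$\lambda_A(u)=\sum_x w_A(x,u)\prod_{A'\text{ child of }A}\lambda_{A'}(x,u)^{\,n^{d(A')}},\tag{1}$$
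where $\lambda_{A'}$ reads only the atoms in $\partial A'$. This is the recursion computed by inversion. It takes $\sum_A2^{|\partial A|}\le |V|(\kappa+1)$ powers, the sum being over regions.

To reduce this number, write $z^S=\prod_{v\in S}z_v$ and expand in multilinear monomials:
$$F_A(x,u):=\sum_{A'}n^{d(A')}\log\lambda_{A'}(x,u)=F_A(0,u)+\sum_{S\in\Delta_A}f_S\,(x,u)^S.\tag{2}$$
This is the usual parameterization of a hierarchical log-linear model. Each $f_S$ is an integer combination of values of $F_A$. Working upward through the tree, compute
$$y_S=\exp f_S,\qquad G_{A,u}=\sum_xw_A(x,u)\prod_{S\in\Delta_A}y_S^{(x,u)^S},\qquad \ell_{A,u}=\log G_{A,u}.\tag{3}$$
Then $\log\lambda_A(u)=F_A(0,u)+\ell_{A,u}$.

At the root, take no logarithm. Instead split the sum as $G_V=G_{V,0}+G_{V,1}$ according to the value of $q$, so that $O_\theta=G_{V,1}/G_{V,0}$. This uses one exponentiation per face and proves part 1 of Theorem 3.1.

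#### 3.2.2 The lower bound

Fix $\theta$ and replace $n$ by a real variable $t$. We obtain a program $\Pi_\theta$ with output $O_\theta(t)$, whose values are analytic on $\mathbb R$. For a leaf $A$, we treat $\ell_{A,u}$ as a constant of this program.

A *gate* is an $\exp$ or $\log$ instruction, which we identify with its value. The gates of $\Pi_\theta$ are the $y_S$ and the $\ell_{A,u}$ of non-leaf regions. The *sensitivity* of a gate is the derivative of the output at $\varepsilon=0$ when that one instruction is changed to $\exp(x+\varepsilon)$ or $\log(x)+\varepsilon$.

**Lemma 3.2.** *Let $B\supseteq\mathbb R(t)$ be a field of real meromorphic functions on an open interval $I$, closed under differentiation. Let $\Pi$ and $\Phi$ be programs whose inputs are analytic functions in $B$. Suppose that both are defined throughout $I$ and have the same output, that $\Pi$ takes no roots, and that*

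*(a) the gates of $\Pi$ are algebraically independent over $B$;*

*(b) no $\exp$ gate of $\Pi$ has its sensitivity in the real linear span of the sensitivities of the other gates.*

*Then $\Phi$ has at least as many exponentiations as $\Pi$.*

Call a family of potential vectors *generic* if all their entries together are algebraically independent over $\mathbb Q$.

**Lemma 3.3.** *For a generic family, the gates of all the programs $\Pi_\theta$ together are algebraically independent over $\mathbb R(t)$, and each $\Pi_\theta$ satisfies (b).*

**Lemma 3.4.** *Suppose a population-independent algorithm is correct on $\Theta_0\times\mathcal N$, with $\Theta_0$ uncountable and $\mathcal N$ infinite. Then there are a program $\Phi$ of the algorithm, an uncountable $\Theta_1\subseteq\Theta_0$, an open interval $I$, and an analytic map $\gamma:I\to\mathbb R^s$ such that*
$$\Phi(\alpha(\theta),\gamma(t))=P_\theta(t)\qquad(\theta\in\Theta_1,\ t\in I).$$

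*Proof of Theorem 3.1, part 2.* Choose a maximal generic family $\Theta_0\subseteq\Theta$. The vectors whose entries are algebraically dependent over a given countable field form a null set, so $\Theta_0$ is uncountable. Apply Lemma 3.4. Let $B$ be generated over $\mathbb R(t)$ by the coordinates of $\gamma$ and all their derivatives. This is a countable set of generators.

Let $Z$ be the set of gates of all the $\Pi_\theta$ with $\theta\in\Theta_1$. Choose a transcendence basis $T$ of $B(Z)$ over $\mathbb R(t,Z)$. By Lemma 3.3, $T\cup Z$ is algebraically independent over $\mathbb R(t)$.

Each generator of $B$ satisfies an algebraic equation over $\mathbb R(t,T,Z)$ that involves finitely many elements of $Z$. Hence all elements of $B$ are algebraic over $\mathbb R(t,T,Z_0)$ for some countable $Z_0\subseteq Z$. It follows that $Z\setminus Z_0$ is algebraically independent over $B$.

Since $\Theta_1$ is uncountable, some $\Pi_\theta$ with $\theta\in\Theta_1$ has no gate in $Z_0$. It satisfies (a) and (b). Append to $\Phi$ the arithmetic that turns a probability into odds. Lemma 3.2 now shows that $\Phi$ has at least $\kappa(M)$ exponentiations. □

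### 3.3 The total number of operations

The bound also applies to programs written for a single large population.

**Corollary 3.1.** *Let $M$ be a plain structure with a valid ordering. For all sufficiently large $n$, every program computing $\theta\mapsto P_\theta(n)$ has at least $\kappa(M)$ instructions.*

*Proof.* Suppose there are shorter programs for infinitely many $n$. Replace each root $\sqrt[j]{x}$ by $\exp(\log(x)/j)$, and move all constants into $\beta(n)$. Only finitely many distinct programs remain, each with fewer than $\kappa(M)$ exponentiations. This contradicts Theorem 3.1. □

We can now address the question about treewidth. Let $\|M\|$ be the size of the description of $M$, counting table entries.

**Corollary 3.2.** *Let $M$ be a plain structure with a valid ordering, whose lifted graph has treewidth $tw$. The shortest program computing $P_\theta(n)$ from $(\theta,n)$ has length between*
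$$\kappa(M)\quad\text{and}\quad\|M\|^{O(1)}\,(\kappa(M)+1)^{tw+2}.$$
*For a family of such structures with bounded $tw$, programs of polynomial length exist if and only if $b(M)=O(\log\|M\|)$.*

*Proof.* The lower bound is Theorem 3.1. For the upper bound, evaluate (1) by propositional variable elimination. Contract each child $A'$ of $A$ to a vertex, and take a tree decomposition of width at most $tw$ of the resulting graph on $A$. In each bag, replace the vertex $A'$ by $\partial A'\cap own(A)$.

This gives a tree decomposition for the sum in (1), with bags of size at most $b(tw+1)$. There are at most $2^b$ choices of $u$, so the total cost is $\|M\|^{O(1)}2^{b(tw+2)}$. Both claims follow from $2^b-1\le\kappa\le|V|2^b$. □

### 3.4 Eliminating groups

When a predicate occurs with permuted arguments, its permuted copies are eliminated together. The resulting tables can be doubly exponential in the number of logical variables. We show that this cost can be unavoidable.

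Fix $k\ge3$ and a population of size $n>k$. Let $\mathbf X=(X_1,\dots,X_k)$, and constrain the logical variables of each parfactor to be pairwise distinct. Let $\sigma$ rotate a tuple to the left, and let $\tau$ swap its first two entries.

The model $M_k$ has Boolean predicates $q,e_\sigma,e_\tau,c,g$ and three parfactors:
$$\psi\big(q,e_\sigma(\mathbf X),e_\tau(\mathbf X)\big),\qquad \phi\big(e_\rho(\mathbf X),c(\mathbf X),g(\mathbf X,Y),g(\rho\mathbf X,Y)\big)\quad\text{for }\rho\in\{\sigma,\tau\}.$$
The potential $\psi$ is $0$ if $q=0$ and at least one of its other arguments is $1$. Otherwise it is $1$. The potential $\phi$ is given by $\phi(0,c,g,g')=1$ and
$$\big(\phi(1,c,g,g')\big)_{g,g'\in\{0,1\}}=\begin{pmatrix}1&c\\0&2\end{pmatrix}.$$
Since the potentials are now fixed, programs receive $n$ itself, without preprocessing. They may still use arbitrary real constants.

**Theorem 3.2.** *One program of length $2^{O(k!)}$ computes the probability of $q$ in $M_k$ for all $n>k$. Every program that computes it for infinitely many $n$ has at least $\pi(2^{k!})>2^{k!}/k!$ exponentiations, where $\pi$ counts primes.*

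The bound extends to a finite set of programs, since one of them must be correct infinitely often.

*Proof.* Put $N=k!$ and fix a set of $k$ individuals. Let $u$ assign values to the $3N$ atoms $e_\sigma,e_\tau,c$ on the orderings of this set. For any further individual, sum the product of the corresponding $\phi$ factors over the $N$ corresponding atoms $g$. The result is a positive integer $\lambda(u)$, which does not depend on the individual.

When $q=0$, only the $2^N$ assignments with all $e_\rho=0$ survive, and each has $\lambda(u)=2^N$. Different $k$-sets are independent given $q$. The odds are therefore
$$O(n)=\Big(2^{-N}\sum_u\big(\lambda(u)/2^N\big)^{n-k}\Big)^{\binom nk}.\tag{4}$$
This is the computation made by group inversion, and it takes $2^{O(N)}$ operations.

*Many independent bases.* The directed graph on the orderings with arcs $\mathbf x\to\sigma\mathbf x$ and $\mathbf x\to\tau\mathbf x$ has a Hamilton path [SW18]. Set $e_\rho=1$ exactly on its arcs, and let $c_i$ be the value of $c$ at its $i$th vertex. An assignment to $g$ of nonzero weight never changes from $1$ to $0$ along the path. Hence
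$$\lambda(u)=1+2^{N-1}+\sum_{i=1}^{N-1}c_i\,2^{N-1-i}.$$
These values cover all integers in $(2^{N-1},2^N]$. Every odd prime below $2^N$ can be moved into this interval by multiplying it by a power of two.

The numbers $\lambda(u)/2^N$, over all $u$, thus generate a free abelian subgroup of $\mathbb Q_{>0}$ of rank $r\ge\pi(2^N)-1$. Choose a basis $a_1,\dots,a_r$. Formula (4) becomes a program $\Pi$ with $r+1$ exponentiations:
$$y_i=\exp\big((t-k)\log a_i\big),\qquad \ell=\log G(y),\qquad O=\exp\Big(\tbinom tk\,\ell\Big).$$
Here the $\log a_i$ are constants, and $G$ is a Laurent polynomial with positive coefficients. Its exponent vectors include $0$ and generate $\mathbb Z^r$.

*Condition (a), with $B=\mathbb R(t)$.* We apply Ax's theorem, stated in Appendix C, three times. The functions $(t-k)\log a_i$ are $\mathbb Q$-linearly independent modulo constants, so $t,y_1,\dots,y_r$ are algebraically independent. Adding $\ell$ preserves linear independence, because no nonzero power of $G$ is a monomial. Hence $t,y,\ell$ are algebraically independent. Adding $\binom tk\ell$ therefore also preserves linear independence, and $t,y,\ell,O$ are algebraically independent.

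*Condition (b).* After division by $O$, the sensitivities are
$$\tbinom tk\,\frac{y_i}{G}\frac{\partial G}{\partial y_i}\quad(1\le i\le r),\qquad\tbinom tk,\qquad1.$$
In a real linear relation among them the last coefficient vanishes, since $t$ is transcendental over $\mathbb R(y)$. The other coefficients define an affine function that vanishes on all exponent vectors of $G$, so they vanish too.

A program that is correct at infinitely many integers is correct on an interval, by o-minimality (Appendix D). Lemma 3.2 gives at least $r+1\ge\pi(2^N)$ exponentiations. Finally, $\pi(x)>x/\ln x$ for $x\ge17$ [RS62]. □

## 4 Conclusion

On plain structures with a valid ordering, the powers taken by inversion can be reduced to one per face, and no population-independent algorithm of the kind we defined can use fewer. Bounded treewidth of the lifted graph gives short programs precisely when the boundaries are also of logarithmic size. With groups, a doubly exponential cost can be necessary.

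These bounds concern exact answers and the operations of Definition 3.4, which exclude rounding and trigonometric functions. They do not rule out a cost polynomial in both $\|M\|$ and $\log n$, and the threshold in Corollary 3.1 is not explicit. An exact formula for structures with groups and constraints remains open.

## A Regions

*Proof of Lemma 3.1.* Let $C$ be a connected set of atoms, and let $w$ be its last atom in a valid ordering. The uneliminated part of $C$ stays connected throughout elimination. So every other $v\in C$ has a later neighbor in $C$ at the time it is eliminated. Following these neighbors gives $LVar(w)\subseteq LVar(v)$ for all $v\in C$.

Suppose that a region $A$ for $X$ and a region $A'$ for $Y$ meet or are adjacent, and that neither contains the other. Their union is connected. It contains an atom of $\partial A$, which lacks $X$, and an atom of $\partial A'$, which lacks $Y$. Its last atom then lacks both, which is impossible. This proves the first assertion.

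Every node $A$ is connected, so each child has a neighbor elsewhere in $A$. Different children are nonadjacent, which gives item 1. By induction from the root, $\partial A$ consists of own atoms of proper ancestors of $A$.

Suppose a face lies in the boundary of a child of $A$. It either belongs to $\Delta_A$ or lies in $\partial A$. Moving upward, we find a family containing it. If it belonged to the families of two different nodes, each node would be a proper ancestor of the other. This proves item 2.

The scope of a parfactor is a clique, so the nodes meeting it form a chain. If $A$ is the smallest, the scope meets $own(A)$ and lies in $own(A)\cup\partial A$. The logical variables of an atom in $own(A)$ are exactly those for which $A$ or an ancestor of $A$ is a region. They include the logical variables of $\partial A$, which proves item 3. □

## B Comparing Programs

Let $\mathcal M$ be the field of real meromorphic functions on $I$. Let $K\supseteq\mathbb R$ be a subfield closed under differentiation, and let $\Omega_K$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $K$. We use three standard facts [Ax71, Ros76].

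* **(D1)** The forms $dv_1,\dots,dv_j$ are linearly dependent if and only if $v_1,\dots,v_j$ are algebraically dependent over $K$.
* **(D2)** There is an additive map $D$ on $\Omega_K$ with $D(a\,dv)=a'\,dv+a\,d(v')$. Elements of $\ker D$ that are linearly independent over $\mathbb R$ are linearly independent over $\mathcal M$. (Apply $D$ to a shortest relation with one coefficient equal to $1$.)
* **(D3)** If $dz/z=dx$, then $z$ is algebraic over $K$. (Otherwise $K(x,z)$ is a function field in one variable, on which $dz/z$ has a nonzero residue and $dx$ has none.)

Note that $D(dz/z)=d(z'/z)$.

*Proof of Lemma 3.2.* Let $L_j$ be generated over $B$ by the first $j$ values of $\Phi$, and let $L$ be the last of these fields. Let $z_1,z_2,\dots$ be the gates of $\Pi$ in order, and put $E_i=B(z_1,\dots,z_i)$. All these fields are closed under differentiation.

*Every $\exp$ gate of $\Pi$ is algebraic over $L$.* Work in $\Omega_L$. Put $\omega_i=dz_i/z_i-dx$ if $z_i=\exp x$, and $\omega_i=dz_i-dx/x$ if $z_i=\log x$. In both cases $D\omega_i=0$.

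The identities $dz_i=z_i(dx+\omega_i)$ and $dz_i=dx/x+\omega_i$ are the same rules by which the perturbations $\varepsilon$ propagate. By induction along $\Pi$, its output $R$ satisfies
$$dR=\sum_i a_i\omega_i,$$
where $a_i$ is the sensitivity of $z_i$. Since $R\in L$, this sum is zero.

Choose a real basis $(\eta_h)$ of the real span of the $\omega_i$, and write $\omega_i=\sum_hc_{ih}\eta_h$. By (D2), $\sum_ic_{ih}a_i=0$ for every $h$. If $z_i$ is an $\exp$ gate, (b) forces $c_{ih}=0$ for every $h$. Thus $\omega_i=0$, and (D3) proves the claim.

*Charging.* For an $\exp$ gate $z_i$, let $j(i)$ be the least $j$ such that $z_i$ is algebraic over the compositum $E_{i-1}L_j$. It exists by the claim, and it is positive by (a). Write $j=j(i)$ and $K=E_{i-1}L_{j-1}$, and let $v$ be the $j$th value of $\Phi$.

The gate $z_i$ is transcendental over $K$ and algebraic over $K(v)$. So $v$ is transcendental over $K$, and must come from an $\exp$ or a $\log$ instruction.

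Suppose $v$ is a logarithm. Then $v'$ and $z_i'/z_i$ lie in $K$, so the nonzero forms $dv$ and $dz_i/z_i$ of $\Omega_K$ lie in $\ker D$. By (D1) and (D2), $dz_i/z_i=d(cv)$ for some real $c$. This contradicts (D3). (This step is a case of the Kolchin–Ostrowski theorem.) Hence $v$ is an exponential.

By the exchange property, $v$ is algebraic over $K(z_i)=E_iL_{j-1}$. It is therefore algebraic over $E_{i'-1}L_{j-1}$ for every $i'>i$, so $j(i')\ne j$. We have mapped the exponentiations of $\Pi$ injectively to those of $\Phi$. □

## C Generic Potentials

We prove Lemma 3.3 using the following result.

**Ax's theorem [Ax71].** *Let $\xi_1,\dots,\xi_N$, with $N\ge1$, be real analytic functions on an interval that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(\xi_1,\dots,\xi_N,e^{\xi_1},\dots,e^{\xi_N})$ has transcendence degree at least $N+1$ over $\mathbb R$.*

### C.1 The polynomials $G$

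**Lemma C.1.** *Take $\theta$ in a generic family, and regard the $y_S$ as indeterminates.*

1. *The numbers $G_{A,u}$ of the leaves are multiplicatively independent, jointly over the family.*
2. *The polynomials $G_{A,u}\in\mathbb R[y]$ of non-leaf regions are nonconstant, pairwise coprime, and have nonzero constant terms.*
3. *$G_{V,0}$ and $G_{V,1}$ are coprime, and $G_{V,0}$ has a nonzero constant term.*

*Proof.* First regard $\theta$ as indeterminate too. Let $G$ be either $G_{A,u}$ for a region $A$, or $G_V$ with $A=V$. We show that $G$ is irreducible in $\mathbb Q[\theta,y]$.

Each indeterminate occurring in $G$ has degree one. It appears in exactly those terms whose $x$ satisfies a certain nonempty conjunction of literals on $own(A)$. Up to scaling, $G$ is the joint probability generating function of the indicators of these conjunctions under uniform $x$.

In a factorization of $G$, the two factors have disjoint sets of indeterminates, so the two families of indicators are independent. Two satisfiable conjunctions that share an atom are never independent. The two factors therefore involve disjoint sets of atoms.

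Now intersect $own(A)$ with the scopes assigned to $A$ and with the boundaries of its children. Each resulting set is the set of atoms of one of our conjunctions. These sets form a connected hypergraph on $own(A)$, since $A$ is connected. So one factor is constant, and $G$ is irreducible.

Different nodes use disjoint indeterminates. Suppose that $u$ and $u'$ differ at $v\in\partial A$. If $v$ lies in a scope assigned to $A$, then $G_{A,u}$ and $G_{A,u'}$ use different entries of that table. Otherwise $v$ lies in the boundary of a child, together with some $v'\in own(A)$, and $y_{\{v,v'\}}$ occurs in just one of them. So these irreducible polynomials are pairwise non-proportional.

Similarly, some indeterminate of $G_V$ has a conjunction involving $q$, and is absent from one of $G_{V,0},G_{V,1}$. A common irreducible factor of these two would have to be $G_V$, so there is none.

Substitute the generic values of $\theta$. Item 1 follows from unique factorization. Coprimality passes to $\mathbb Q(\theta)[y]$ by Gauss's lemma, and then to $\mathbb R[y]$. The term $x=0$ gives the nonzero constant terms. Finally, if $A$ has a child $A'$, then $y_{\partial A'\cap own(A)}$ occurs in every $G_{A,u}$. □

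### C.2 Independence of the gates

Attach $\xi=f_S$ to the gate $y_S$, and $\xi=\ell_{A,u}$ to the gate $\ell_{A,u}$. Both $\xi$ and $e^\xi$ lie in the field generated over $\mathbb R(t)$ by the gates up to that point. By Ax's theorem, an initial segment of the gates is algebraically independent over $\mathbb R(t)$ whenever its functions $\xi$ are $\mathbb Q$-linearly independent modulo constants.

We prove this linear independence by induction, working upward through the tree. For finitely many vectors $\theta$, which is all we need consider, we process their trees one after another. At a node $A$ there are two steps.

*Adding the $f_S$ with $S\in\Delta_A$.* These functions and all earlier $\xi$ are rational combinations of the functions $t^j\ell_{C,u}$. Here $C$ is a region already processed, and $j\ge1$ if $C$ is a leaf. The functions $t^j\ell_{C,u}$ are linearly independent over $\mathbb Q$ modulo constants, by induction and Lemma C.1(1).

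For a child $A'$, the functions $t^{d(A')}\ell_{A',u}$ occur in no earlier $\xi$. By (2), their contribution to $\sum_Sc_Sf_S$ is
$$t^{d(A')}\sum_{S\in\Delta_A,\ S\subseteq\partial A'}c_S\,\mu_S(\ell_{A',\cdot}),$$
where $\mu_S$ extracts the coefficient of $u^S$ from a function on $\{0,1\}^{\partial A'}$. The functionals $\mu_S$ are linearly independent. A relation therefore has $c_S=0$ for all $S\subseteq\partial A'$. Ranging over the children covers $\Delta_A$.

*Adding the $\ell_{A,u}$, when $A$ is a non-leaf region.* Clear denominators in a relation and exponentiate. A product of integer powers of the $y_S$ and of the polynomials $G_{C,u}$ is then constant. The $y_S$ are already known to be algebraically independent, so Lemma C.1(2) forces all exponents to vanish.

This proves the first assertion of Lemma 3.3.

### C.3 Independence of the sensitivities

Define a distribution on assignments to $V$ by working down from the root. Given the values $u$ on $\partial A$, choose $x$ on $own(A)$ with probability proportional to its term in (3). For a function $h$ of the assignment $z$, put
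$$\delta(h)=\mathbb E[h\mid q=1]-\mathbb E[h\mid q=0].$$
Let $\nu(A)$ be the number of logical variables of an atom in $own(A)$.

Suppose $w_A$ is multiplied by $e^{\varepsilon h(x,u)}$. By (1), the derivative of $\log\lambda_A(u)$ at $\varepsilon=0$ is $\mathbb E[h\mid u]$. Each step from a child $A'$ to its parent multiplies the derivative by $t^{d(A')}$ and takes another conditional expectation. So the derivative of $\log O_\theta$ is $t^{\nu(A)}\delta(h)$.

After division by $O_\theta$, the sensitivities are therefore
$$t^{\nu(A)}\delta(z^S)\ \text{ for } y_S,\ S\in\Delta_A,\qquad\quad t^{\nu(A)}\delta(1_u)\ \text{ for }\ell_{A,u},\tag{5}$$
where $1_u$ indicates that $\partial A$ has the values $u$.

**Lemma C.2.** *For generic $\theta$, the rational functions $\delta(z^S)\in\mathbb R(y)$, over all faces $S$, are linearly independent over $\mathbb R$.*

*Proof.* We first show that $\delta(1_u)\neq0$ for every region $A$ and every $u$. It is a rational function of $(\theta,y)$ over $\mathbb Q$, so it suffices to find one point where it is nonzero.

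If $y$ takes its values at $t=1$, our distribution is that of the ground model with $n=1$. Choose an assignment $z^*$ with $q=1$ that extends $u$. Give each table the value $1$ on the restrictions of $z^*$ and of its complement, and the value $\eta$ elsewhere. The lifted graph is connected, so as $\eta\to0$ the distribution concentrates equally on these two assignments. Since $\partial A\ne\emptyset$, we get $\delta(1_u)\to1$.

Now suppose that $\delta(h)=0$ for some nonzero $h=\sum_Sc_Sz^S$. Choose a minimal node $A$ for which $h_A=\sum_{S\in\Delta_A}c_Sz^S$ is nonzero, and put
$$\mathcal D=\sum_{S\in\Delta_A}c_S\,y_S\frac{\partial}{\partial y_S}.$$
Then $\mathbb E[h_A\mid u]=\mathcal DG_{A,u}/G_{A,u}$, and the equation $\delta(h)=0$ takes the form
$$\sum_u p_u\,\frac{\mathcal DG_{A,u}}{G_{A,u}}=p.\tag{6}$$

If $A$ is a region, then $p_u=\delta(1_u)$ and $p=-\delta(h-h_A)$. By minimality, $h-h_A$ involves no atom of $A$. The distribution of the atoms outside $A$ does not involve the $y_S$ with $S\in\Delta_A$, so neither do $p_u$ and $p$. If $A=V$, then $u$ ranges over the values of $q$, with $p_u=\pm1$ and $p=0$. In both cases every $p_u$ is nonzero.

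Regard (6) as an identity in the $y_S$ with $S\in\Delta_A$, over the field generated by the other indeterminates. By coprimality, $G_{A,u}$ divides $\mathcal DG_{A,u}$. The quotient is a scalar, because $\mathcal D$ does not raise degrees.

Since $\mathcal DG_{A,u}$ has no constant term, it must vanish whenever $G_{A,u}$ has one. This covers every case except $G_{V,1}$, for which (6) then gives the same conclusion.

The operator $\mathcal D$ multiplies the term of $(x,u)$ by $h_A(x,u)$. Terms with the same monomial have the same multiplier and positive coefficients, so they cannot cancel. Thus $h_A=0$, a contradiction. □

By Section C.2, $t$ and the $y_S(t)$ are algebraically independent. Lemma C.2 therefore makes all the functions $t^j\delta(z^S)$ linearly independent over $\mathbb R$.

Expand the sensitivities (5) in these functions. For a gate $\ell_{C,u}$, the indicator $1_u$ is a combination of $1$ and of monomials $z^S$ with $S\subseteq\partial C$, and $\delta(1)=0$. Each such face belongs to $\Delta_A$ for a proper ancestor $A$ of $C$, and $\nu(C)>\nu(A)$. So the function $t^{\nu(A)}\delta(z^S)$ occurs in the sensitivity of $y_S$ and in no other. This proves (b) and completes the proof of Lemma 3.3. □

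## D From Integers to Intervals

Here *definable* means definable with parameters in $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal and has analytic cell decomposition [DM94]. In particular, every infinite definable subset of $\mathbb R$ contains an interval, and every definable set is a finite union of analytic cells. The partial function computed by a program is definable.

*Proof of Lemma 3.4.* Fix a nonprincipal ultrafilter on $\mathcal N$. Call a definable set $W\subseteq\mathbb R^{1+s}$ *large* if $\{n:(n,\beta(n))\in W\}$ belongs to the ultrafilter. Intersections of two large sets are large, and every finite definable cover of a large set has a large member.

Choose a large set $W$ of least dimension $e$. We may take it to be an analytic cell. Its first coordinate takes infinitely many values. Hence $W$ is the image of an open set $U\subseteq\mathbb R^e$ under a definable analytic bijection of the form $(t,c)\mapsto(t,g(t,c))$.

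For $\theta\in\Theta_0$ and a program $\Phi$ of the algorithm, consider the definable set
$$W_{\theta,\Phi}=\{(t,v)\in W:\ \Phi(\alpha(\theta),v)\text{ is defined and equals }P_\theta(t)\}.$$
For each $\theta$, correctness implies that one of these finitely many sets is large. By minimality it has dimension $e$, so its preimage in $U$ contains an open box with rational corners.

There are only countably many pairs of a program and such a box. Hence uncountably many $\theta$ share the same pair, and we let them form $\Theta_1$. Let $I$ be the first side of that box, fix its other coordinates $c$, and put $\gamma(t)=g(t,c)$. □
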